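\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}

\title{TARO: Reducing Byzantine Attacks to Client Dropout\\ under Label Skewness, without Server Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

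\begin{document}
\maketitle

\begin{abstract}
In federated learning with label skewness, honest gradients differ widely, but mostly along $c-1$ directions, where $c$ is the number of classes. Standard robust aggregation rules let an attacker turn this spread into an error in any direction. We show how to prevent this without server data or a singular value condition. Our rule, \emph{TARO}, solves one semidefinite program. Suppose $f$ of $n$ clients are Byzantine and $(2k+1)f\le n/2$. On every input, the output is a mixture of honest averages, each omitting at most $(2k+1)f$ clients, plus a vector of squared norm $O(\lambda_k f/n)$. Here $\lambda_k$ is the $k$-th eigenvalue of the honest covariance. This is optimal for every spectrum, up to constant factors in the value and in the index. Under label skewness, training with TARO reaches a stationary point of such a reweighted honest risk at rate $1/T$, up to sampling noise. The losses may be non-convex, and the bound has no heterogeneity term. In any dimension above $c$, a heterogeneity-free guarantee is possible if and only if $n>(c+1)f$. TARO attains it in polynomial time when $n>(2c+1)f$.
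\end{abstract}

\section{INTRODUCTION}

Federated learning (FL) trains one model from gradients that many clients send to a server \citep{mcmahan}. Some clients may be Byzantine and send arbitrary vectors, so the server replaces the average by a robust aggregation rule (AGR) \citep{krum}. When honest clients hold different data, no AGR recovers their mean exactly. If a fraction $\beta$ of the clients is Byzantine and the honest gradients are spread over a radius $\delta$, an error of order $\beta\delta$ is unavoidable \citep{boba}. The attack behind this bound is mild: the attackers imitate honest clients and thereby change their relative weights. The known upper bounds, however, allow an error of this size in any direction, including directions that no honest client proposes. Where the risk has low curvature, such an error can move the trained model very far.

\citet{boba} noticed this distinction under label skewness. With $c$ classes, the honest gradients lie near a $(c-1)$-simplex, yet standard AGRs can be pushed in directions orthogonal to it. Their method, BOBA, estimates the simplex and keeps the aggregate close to it. It needs clean server data from every class and a lower bound on a singular value of the honest gradients. Its final guarantee is again a bound on the squared error, $O(\epsilon^2+\beta^2\delta^2)$, where $\epsilon^2$ is the sampling variance of one client. The resulting convergence bound grows with the heterogeneity and does not improve with the number of clients.

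We ask whether the uploaded gradients alone suffice to \emph{restrict an attacker to reweighting the honest clients}, both in one round and in the trained model. Results on Byzantine consensus are discouraging. With $f$ attackers, staying in the honest convex hull in $\R^d$ requires $n>(d+1)f$ clients \citep{mendes,vaidya}, and in FL $d$ is the number of parameters. One cannot simply substitute $c$ for $d$, because sampling noise destroys the exact low rank and the honest subspace need not be identifiable.

We answer the question with TARO (Trimmed Aggregation by RecOnstruction), which never estimates a subspace. It gives weight to a client only to the extent that many other clients can jointly reconstruct its gradient. Write $\beta=f/n$. Our contributions are the following.
\begin{itemize}
\item \textbf{A spectral guarantee for arbitrary inputs.} TARO's output is within distance $\sqrt{28\beta\lambda_k}$ of the set of averages that arise when at most $(2k+1)f$ honest clients drop out (Theorem~\ref{thm:agg}). The $k-1$ largest eigenvalues of the honest covariance play no role, and $k$ can be as large as about $1/(4\beta)$.
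\item \textbf{Convergence without a heterogeneity term.} For non-convex losses under label skewness, TARO finds a stationary point of a dropout risk at the rate of gradient descent. The remaining error is due only to sampling noise (Theorem~\ref{thm:train}). A version for arbitrary smooth losses covers other kinds of heterogeneity (Proposition~\ref{prop:conv}).
\item \textbf{Matching lower bounds.} The exact threshold for such a guarantee is $n>(c+1)f$. The number of dropouts, the spectral term and the resulting selection bias all have optimal order (Proposition~\ref{prop:lower}).
\item \textbf{Consequences for classification.} For strongly convex surrogate losses, the attack adds $O(c\beta)$ to the usual bound on the test error, whatever the heterogeneity. For well-specified logistic regression, it can change only the bias terms (Section~\ref{sec:class}).
\end{itemize}

\section{RELATED WORKS}

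\paragraph{Robust AGRs with non-IID clients}
Let $\Sigma$ be the covariance of the honest gradients. Bucketing \citep{bucket} and nearest neighbor mixing \citep{nnm} have squared error $O(\beta\operatorname{tr}\Sigma)$. Spectral methods achieve $O(\beta\lambda_1)$ \citep{dkk,scv,smea}. These bounds are optimal for estimating the mean, but they do not restrict the direction of the error. The case $k=1$ of Theorem~\ref{thm:agg} recovers the spectral bound. For label skewness, BOBA \citep{boba} uses server data. WoLA \citep{wola} reweights each local loss toward a common label distribution, which cannot restore a class that the client does not hold.

\paragraph{Staying near the honest convex hull}
\citet{mendes} and \citet{vaidya} intersect the convex hulls of all subsets of $n-f$ inputs. \citet{xiang} enlarge these hulls by the smallest radius that makes them intersect, and bound this radius through distances between honest inputs. Our exhaustive variant follows their construction. Points of Tukey depth of order $n/d$ have recently become accessible in polynomial time \citep{chera,dutta}. The case $k=d+1$ of Theorem~\ref{thm:agg} also gives such a point, and we do not claim that case as new. The range that matters for FL is $1<k\ll d$.

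\paragraph{Reweighted objectives}
\citet{su1} proposed minimizing a convex combination of the honest costs, and solved this problem for convex functions of one variable. \citet{su2} study convex local costs that are mixtures of shared functions, using side information or redundancy among the minimizers. We adopt their goal and allow any dimension, non-convex losses, noise and unknown mixing weights.

\paragraph{Tools}
Our dropout hulls are the zonoid trimmed regions of \citet{zonoid}. \citet{scv} detect outliers by reconstructing each point as an average of others. We use signed reconstructions and optimize them jointly with the client weights. Lemma~\ref{lem:scale} adapts the scaling arguments of \citet{tyler} and \citet{forster}, which were applied to subspace recovery by \citet{hm} and to centerpoints by \citet{chera}. It is also close to the leverage reweighting of \citet{cohen}. Stepping along the shortest vector of a convex set of gradients comes from multi-objective optimization \citep{mgda}.

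\section{FL WITH LABEL SKEWNESS}

\paragraph{Setup}
There are $n$ clients, of which at most $f\ge1$ are Byzantine. The honest set $\cH$ has size $h\ge n-f$. Each honest client has a non-negative $L$-smooth risk $F_i:\R^d\to\R$, and $F=\frac1h\sum_{i\in\cH}F_i$. In each round the server broadcasts $w$ and receives $G=[g_1,\dots,g_n]$. An honest $g_i$ is $\nabla F_i(w)$ or a noisy version of it. Byzantine uploads may depend on the whole history and on the current honest uploads. The server holds no data, and client indices may be shuffled between rounds.

Let $G_\cH$ be the matrix of honest uploads and $\mu$ their mean. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\frac1h\sum_{i\in\cH}(g_i-\mu)(g_i-\mu)^\top$, with $\lambda_k=0$ for $k>d$. The \emph{heterogeneity} is $\delta=\sup_w\max_{i\in\cH}\|\nabla F_i(w)-\nabla F(w)\|$, and it may be infinite. Norms are Euclidean for vectors and spectral for matrices. We identify vectors indexed by $\cH$ with their extensions by zero.

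\subsection{Distribution of Honest Gradients}

Under \emph{$c$-label skewness} \citep{boba}, honest client $i$ draws its data from $\sum_{z=1}^c p_{iz}Q_z$. The class distributions $Q_z$ are shared, and $p_i$ is a probability vector. Hence
\begin{equation}\label{eq:lowrank}
G_\cH=\Gamma P+\Xi ,
\end{equation}
where $\Gamma\in\R^{d\times c}$ holds the expected class gradients at $w$, $P=[p_i]_{i\in\cH}$, and $\Xi$ is sampling noise. We use two features of this model: $P$ has only $c$ rows, and \emph{$P$ is the same in every round}. The classes may be latent, so clients need not be able to split their gradients by class.

We call any real $c\times h$ matrix whose columns sum to one a \emph{$c$-mixing matrix}.

\subsection{Client Dropout}

Fix an integer $1\le N\le n-f$, the number of clients to be retained.

\begin{definition}[Dropout weights, hull and gap]
For $S\subseteq[n]$, let $\cQ(S)$ be the set of probability vectors supported on $S$ with all entries at most $1/N$. The \emph{dropout hull} of $S$ is $K(S)=\{Gq:q\in\cQ(S)\}$. For $q\in\cQ(\cH)$, the function $F_q=\sum_i q_iF_i$ is a \emph{dropout risk}, and
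\[
\gap(w)=\min_{q\in\cQ(\cH)}\|\nabla F_q(w)\| .
\]
\end{definition}

The set $\cQ(\cH)$ is the convex hull of the uniform distributions on $N$ honest clients. So $F_q$ is the objective of an attack-free system in which a random set of $h-N$ clients is absent. Under label skewness, $F_q$ is the clean risk with class prior $Pq$.

Let $u$ be uniform on $\cH$. For every $q\in\cQ(\cH)$ there is a probability vector $q'$ on $\cH$ such that
\begin{equation}\label{eq:q}
u=\frac Nh\,q+\frac{h-N}{h}\,q',
\qquad\text{and}\qquad
\|q-u\|^2=\|q\|^2-\frac1h\le\frac{h-N}{Nh}.
\end{equation}
The first identity gives $\|\nabla F_q-\nabla F\|\le\frac{h-N}{N}\delta$. A small gap therefore also implies a guarantee of the usual kind.

\subsection{Challenges of Label Skewness}

\paragraph{Leakage}
Put half of the honest gradients at $(\delta,0)$ and half at $(-\delta,0)$, and put $f<h$ attackers far up the vertical axis. The geometric median is $(0,y)$ with $hy/\sqrt{y^2+\delta^2}=f$, so $y\ge\beta\delta$. All honest clients agree on the second coordinate, but their disagreement on the first lets the attackers move it.

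\paragraph{A moving objective}
Suppose every aggregate lies in $K(\cH)$. The attackers can still change the implicit weights $q$ from round to round. Each step then decreases a different function, and the usual convergence argument fails.

\section{PROPOSED TARO ALGORITHM}

TARO has two stages. Stage 1 addresses leakage by building a convex set of candidate aggregates, each with a certified distance to the honest dropout hull. Stage 2 selects a candidate in a way that addresses the moving objective. The only parameters are $f$ and $N$.

\begin{algorithm}[h]
\caption{TARO}
\begin{algorithmic}[1]
\REQUIRE $G=[g_1,\dots,g_n]$, $f$, $N$
\STATE Let $\cZ(G)$ be the set of pairs $(Ga/N,\rho)$ for which (C1)--(C3) are feasible.
\STATE \emph{Aggregation mode:} choose $(\hat\mu,\rho)\in\cZ(G)$ with the smallest $\rho$, and return $\hat\mu$.
\STATE \emph{Training mode:} choose $(\hat\mu,\rho)\in\cZ(G)$ with the smallest $\|\hat\mu\|^2+\rho^2$, and set $w\leftarrow w-\hat\mu/L$.
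\end{algorithmic}
\end{algorithm}

\subsection{Stage 1: Certifying Candidates}

The variables are weights $a\in\R^n$, coefficients $C\in\R^{n\times n}$, residuals $R_1,R_2\in\R^{d\times n}$ and a radius $\rho$. With $A=\diag(a)$, the constraints are
\begin{align}
&\one^\top a=N,\qquad \one^\top(A-C)=0, \tag{C1}\\
&2f\,|C_{ji}|\le\min\{a_j,\,1-a_j\}\quad\text{for all } i,j, \tag{C2}\\
&G(A-C)=R_1+R_2,\qquad
\frac2N\Big(\sqrt f\,\|R_1\|+f\max_i\|R_2e_i\|\Big)\le\rho . \tag{C3}
\end{align}
Column $i$ of $C$ reconstructs the weighted upload $a_ig_i$ as $\sum_jC_{ji}g_j$, up to a residual. Constraint (C2) makes every single contribution small. As a result, any $f$ uploads can be replaced by their reconstructions while all other weights stay in $[0,1]$. Constraint (C3) bounds the error of this replacement. The constraints are jointly convex.

For comparison, the exhaustive variant \emph{TARO-ES} uses
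\[
\cZ(G)=\{(x,\rho):\dist(x,K(S))\le\rho\text{ for all } S\subseteq[n] \text{ with } |S|\ge n-f\}.
\]
Both versions of $\cZ(G)$ are closed and convex.

\subsection{Stage 2: Selecting a Candidate}

For a single aggregation we take the best certified candidate. For training we take the point of $\cZ(G)$ closest to the origin.

The reason is as follows. We will show that $P$ determines one weight vector $q^\circ$ such that $Gq^\circ$ is certified with a small radius in every round, under every attack. The shortest vector of a convex set is positively correlated with every member of the set. Up to noise, each step therefore decreases the single function $F_{q^\circ}$. The server never learns $q^\circ$ or $P$.

\subsection{Computational Complexity}

Projecting $R_1$ and $R_2$ onto the column space of $G$ does not increase their norms. We may therefore replace $G$ by $(G^\top G)^{1/2}$ when solving for $a$. A round of TARO costs $O(n^2d)$ operations plus one semidefinite program with $O(n^2)$ variables. Its running time is polynomial in $n$, $d$ and the number of bits of the input and of the desired accuracy. TARO-ES takes time exponential in $f$. We state the results for exact solutions and comment on numerical error in Appendix~\ref{app:conv}.

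\section{THEORETICAL ANALYSIS}

We first state the two properties of $\cZ(G)$ and derive convergence from them. We then give lower bounds, followed by the main theorems. All proofs are in Appendix~\ref{app}. To treat both variants together, we define \emph{admissible} integers $c\ge1$ and a constant $\kappa$:
\[
\begin{array}{lll}
\text{TARO:} & c\text{ is admissible if } N\le h-2cf, & \kappa=7f;\\[2pt]
\text{TARO-ES:} & c\text{ is admissible if } N\le h-cf, & \kappa=4(h-N).
\end{array}
\]
The server can ensure admissibility by choosing $N=n-(2c+1)f$ or $N=n-(c+1)f$, respectively. In both cases admissibility implies $\kappa\le4(h-N)$.

\begin{lemma}[Soundness and a fixed witness]\label{lem:main}
\leavevmode
\begin{enumerate}
\item Every $(x,\rho)\in\cZ(G)$ satisfies $\dist(x,K(\cH))\le\rho$.
\item Let $c$ be admissible. For every $c$-mixing matrix $P$ there is $q^\circ\in\cQ(\cH)$, depending only on $P$, $f$ and $N$, with the following property. For all $\Gamma$ and $\Xi$, and all $G$ with $G_\cH=\Gamma P+\Xi$,
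\[
\big(Gq^\circ,\ \sqrt\kappa\,\|\Xi\|/N\big)\in\cZ(G).
\]
\end{enumerate}
\end{lemma}

\begin{proposition}[Convergence for arbitrary losses]\label{prop:conv}
Let $c$ be admissible, and let honest clients send exact gradients. For any run of $T$ rounds in training mode, define
\[
\bar\lambda_c=\inf_P\ \frac1{hT}\sum_{t=0}^{T-1}\min_\Gamma\big\|G^{(t)}_\cH-\Gamma P\big\|^2,
\]
where $P$ ranges over the $c$-mixing matrices. Then
\[
\frac1T\sum_{t=0}^{T-1}\gap(w_t)^2\le\frac{8h}{N}\cdot\frac{LF(w_0)}{T}+\frac{8\kappa h}{N^2}\,\bar\lambda_c .
\]
\end{proposition}

The quantity $\bar\lambda_c$ is the heterogeneity left unexplained by the best $c$-component model, chosen in hindsight. It is zero for population gradients under label skewness. It also accounts for feature skewness, and for fixed local datasets when the $F_i$ are empirical risks. For stochastic gradients we use the following assumption.

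\begin{assumption}[Bounded inner variation]\label{ass}
The data are $c$-label skewed. In each round, conditionally on the past, the columns $\xi_i$ of $\Xi$ in \eqref{eq:lowrank} are independent with mean zero, $\E\|\xi_i\|^2\le\epsilon^2$, and $\E\|\Xi\|^2\le h\nu^2$.
\end{assumption}

The last condition always holds with $\nu=\epsilon$. For isotropic Gaussian noise it holds with $\nu^2=O(\epsilon^2/h+\epsilon^2/d)$. We assume nothing about $\delta$, about singular values, or about how many clients hold each class.

\begin{proposition}[Lower bounds without server data]\label{prop:lower}
Consider any AGR, with error $\E\dist(\hat\mu,K(\cH))$, or any training algorithm with any number of rounds, with error $\E\gap(\hat w)$. Either may be randomized. Fix $\delta,\Lambda>0$. All instances below have exact gradients and $1$-smooth risks. In parts 1, 2 and 4, let $d\ge c+1$; the instances there are $c$-label skewed with heterogeneity at most $\delta$.
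\begin{enumerate}
\item If $n\le(c+1)f$, then for every $N$ some instance has error at least $\frac{\delta}{3(c+1)}$.
\item If $n>(c+1)f$ and $N>n-cf$, some instance has error at least $\frac{N-n+cf}{3cN}\,\delta$.
\item If $N=n-(2k+1)f\ge n/2$ and $d\ge4k+2$, some instance with $h=n-f$, $\lambda_1\le\Lambda$ and $\lambda_{4k+2}=0$ has squared error at least $\frac{fh}{16N^2}\,\Lambda$.
\item Let $n>cf$. Suppose an AGR stays in the affine hull of the honest gradients whenever these take at most $c$ distinct values. Then on some instance $\|\hat\mu-\mu\|\ge(c-1)\beta\delta/\sqrt2$.
\end{enumerate}
\end{proposition}

\begin{theorem}[Aggregation]\label{thm:agg}
For every input $G$ and every admissible $k$, aggregation mode satisfies
\[
\dist\big(\hat\mu,K(\cH)\big)^2\le\frac{\kappa h}{N^2}\,\lambda_k .
\]
In particular, TARO with $N=n-(2k+1)f\ge n/2$ has $\dist(\hat\mu,K(\cH))^2\le28\beta\lambda_k$.
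\end{theorem}

\begin{theorem}[Training]\label{thm:train}
Under Assumption~\ref{ass} with $c$ admissible, and against every attack, training mode satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\gap(w_t)^2\le
\frac{16h}{N}\cdot\frac{LF(w_0)}{T}+\frac{20\,\epsilon^2}{N}+\frac{68\,h(h-N)}{N^2}\,\nu^2 .
\]
For TARO with $N=n-(2c+1)f\ge n/2$, the right side is $O\big(LF(w_0)/T+\epsilon^2/n+c\beta\nu^2\big)$.
\end{theorem}

Comparing the upper and lower bounds gives four conclusions.
\begin{itemize}
\item \emph{The threshold is exactly $n>(c+1)f$.} Above it, TARO-ES with $N=n-(c+1)f$ and exact gradients drives the gap to zero on every $c$-label skewed instance. At or below it, no algorithm does so when $d>c$, by part 1. By part 2, this value of $N$ cannot be increased by more than $f$. For $c=1$ the threshold is the usual honest majority.

\item \emph{The spectral bound is optimal.} Let $N=n-(2k+1)f\ge n/2$ and $d\ge4k+2$, and fix any $\Lambda_1\ge\Lambda_2\ge\cdots\ge0$. Consider all inputs with $h=n-f$ and $\lambda_j\le\Lambda_j$ for every $j$. By part 3, the minimax squared distance to $K(\cH)$ lies between
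\[
\frac1{16}\cdot\frac{fh}{N^2}\,\Lambda_{4k+1}
\qquad\text{and}\qquad
7\cdot\frac{fh}{N^2}\,\Lambda_k .
\]
The same instance has $\bar\lambda_k\le\Lambda$. So TARO's last term in Proposition~\ref{prop:conv} is also optimal up to a constant.

\item \emph{Preventing leakage costs a selection bias of order $c\beta\delta$.} Under label skewness, $h\lambda_c\le\|\Xi\|^2$. With $N=n-(2c+1)f\ge n/2$, Theorem~\ref{thm:agg} and \eqref{eq:q} give
\[
\E\|\hat\mu-\nabla F\|^2=O(\epsilon^2/n+c\beta\nu^2+c^2\beta^2\delta^2).
\]
By part 4, for $c\ge2$ the last term is necessary for every rule that does not leak. Here $\beta$ is the tolerated fraction of attackers, whereas BOBA's bound uses the actual fraction. \citet{boba} show that a robust rule without server data cannot be unbiased in the absence of attacks.

\item \emph{Only sampling noise remains.} Both noise terms in Theorem~\ref{thm:train} vanish as the batch size grows. For isotropic Gaussian noise and $d\ge n$, they sum to $O(\epsilon^2/n)$, the variance of the attack-free average.
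\end{itemize}

\section{CONSEQUENCES FOR CLASSIFICATION}\label{sec:class}

We now describe what a small gap means for the classifier. Let $\bar p=Pu$ be the honest class prior, and let $\err(w)$ be the misclassification rate on the pooled honest distribution.

\begin{corollary}[Test error]\label{cor:err}
Suppose the loss is at least the $0$--$1$ loss and every $F_i$ is $\alpha$-strongly convex. Then every $w$ satisfies
\[
\err(w)\le\min F+\frac{h-N}{h}+\frac{\gap(w)^2}{2\alpha}.
\]
\end{corollary}

Without attackers, the standard surrogate bound is $\min F$. With TARO, the last term vanishes as $T$ and the batch size grow, so the attack adds at most $(2c+1)\beta$. A bound on the size of the gradient error would instead add a term of order $\beta^2\delta^2/\alpha$, which is vacuous under weak regularization.

\begin{corollary}[Only the bias terms move]\label{cor:bias}
Consider a softmax model with free bias terms and the cross-entropy loss. Suppose the model contains the honest posterior, and $\bar p_z>(h-N)/h$ for every class $z$. Then every global minimizer of a dropout risk predicts, almost everywhere, the honest posterior with a constant added to each logit. For multinomial logistic regression, this holds at every $w$ with $\gap(w)=0$.
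\end{corollary}

In particular, the attack cannot change how the model ranks inputs between any two classes. The proof uses the invariance familiar from case-control studies \citep{prentice}.

Finally, the reweighting can be removed altogether when label proportions are available. Suppose each client also uploads a vector in $\R^c$, equal to $p_i$ if the client is honest and arbitrary otherwise. Let $\tilde P\in\R^{c\times n}$ collect these reports.

\begin{corollary}[The original objective]\label{cor:exact}
Suppose Assumption~\ref{ass} holds and the server knows $\bar p$. Let $\tau$ be the largest diagonal entry of the orthogonal projector $\Pi$ onto the row space of $P$. Assume $2f\tau\le1$ and $N\le h/(1+2f\tau)$. Add the constraints $\tilde P(A-C)=0$ and $\tilde Pa=N\bar p$ to TARO. Then aggregation mode satisfies
\[
\E\|\hat\mu-\nabla F(w)\|^2\le\frac{3\epsilon^2}{h}+3\Big(\frac{4f}{h}+\frac{h-N}{N}\Big)\nu^2 .
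\]
\end{corollary}

For example, $\tau=c/h$ when every client holds one class and the classes are equally represented. The bound contains no $\delta$. It does not contradict the $\Omega(\beta^2\delta^2)$ lower bound of \citet{boba}, because there the server does not know $\bar p$.

\section{CONCLUSION}

Under label skewness, a server with no data can reduce a Byzantine attack to the dropout of $O(cf)$ honest clients, and can train at the usual rate regardless of the heterogeneity. This is possible exactly when $n>(c+1)f$. For general inputs, the part of the attack that survives is governed by a tail eigenvalue of the honest covariance.

Three limitations remain. Our polynomial-time rule needs about twice as many clients as the exact threshold. It solves a semidefinite program, which is slower than BOBA, and we report no experiments. Finally, the threshold is restrictive when there are many classes. The ten-class experiments of \citet{boba}, with $n=115$ and $f=16$, lie beyond it. There, a worst-case guarantee of this kind requires side information or further assumptions.

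\begin{thebibliography}{99}\small
\bibitem[Allouah et~al.(2023a)]{nnm} Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, and J.~Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. \emph{AISTATS}, 2023.
\bibitem[Allouah et~al.(2023b)]{smea} Y.~Allouah, R.~Guerraoui, N.~Gupta, R.~Pinot, and J.~Stephan. On the privacy-robustness-utility trilemma in distributed learning. \emph{ICML}, 2023.
\bibitem[Bao et~al.(2024)]{boba} W.~Bao, J.~Wu, and J.~He. BOBA: Byzantine-robust federated learning with label skewness. \emph{AISTATS}, 2024. arXiv:2208.12932.
\bibitem[Blanchard et~al.(2017)]{krum} P.~Blanchard, E.~M. El~Mhamdi, R.~Guerraoui, and J.~Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. \emph{NeurIPS}, 2017.
\bibitem[Cherapanamjeri(2024)]{chera} Y.~Cherapanamjeri. Computing approximate centerpoints in polynomial time. \emph{FOCS}, 2024.
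\bibitem[Cohen et~al.(2015)]{cohen} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem[D\'esid\'eri(2012)]{mgda} J.-A. D\'esid\'eri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. \emph{Comptes Rendus Math\'ematique}, 2012.
\bibitem[Diakonikolas et~al.(2017)]{dkk} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra, and A.~Stewart. Being robust (in high dimensions) can be practical. \emph{ICML}, 2017.
\bibitem[Dutta and Pisula(2026)]{dutta} K.~Dutta and K.~Pisula. Near-optimal centerpoints in polynomial time in the ambient dimension. arXiv:2611.24780, 2026.
\bibitem[Erbani et~al.(2025)]{wola} J.~Erbani, S.~Ben~Mokhtar, P.-E. Portier, E.~Egyed-Zsigmond, and D.~Nurbakova. A weighted loss approach to robust federated learning under data heterogeneity. arXiv:2506.09824, 2025.
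\bibitem[Forster(2002)]{forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 2002.
\bibitem[Hardt and Moitra(2013)]{hm} M.~Hardt and A.~Moitra. Algorithms and hardness for robust subspace recovery. \emph{COLT}, 2013.
\bibitem[Karimireddy et~al.(2022)]{bucket} S.~P. Karimireddy, L.~He, and M.~Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. \emph{ICLR}, 2022.
\bibitem[Koshevoy and Mosler(1997)]{zonoid} G.~Koshevoy and K.~Mosler. Zonoid trimming for multivariate distributions. \emph{Annals of Statistics}, 1997.
\bibitem[McMahan et~al.(2017)]{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y~Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem[Mendes and Herlihy(2013)]{mendes} H.~Mendes and M.~Herlihy. Multidimensional approximate agreement in Byzantine asynchronous systems. \emph{STOC}, 2013.
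\bibitem[Prentice and Pyke(1979)]{prentice} R.~L. Prentice and R.~Pyke. Logistic disease incidence models and case-control studies. \emph{Biometrika}, 1979.
\bibitem[Steinhardt et~al.(2018)]{scv} J.~Steinhardt, M.~Charikar, and G.~Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. \emph{ITCS}, 2018.
\bibitem[Su and Vaidya(2015a)]{su1} L.~Su and N.~Vaidya. Byzantine multi-agent optimization: Part I. arXiv:1506.04681, 2015.
\bibitem[Su and Vaidya(2015b)]{su2} L.~Su and N.~Vaidya. Byzantine multi-agent optimization: Part II. arXiv:1507.01845, 2015.
\bibitem[Tyler(1987)]{tyler} D.~E. Tyler. A distribution-free M-estimator of multivariate scatter. \emph{Annals of Statistics}, 1987.
\bibitem[Vaidya and Garg(2013)]{vaidya} N.~Vaidya and V.~Garg. Byzantine vector consensus in complete graphs. \emph{PODC}, 2013.
\bibitem[Xiang and Vaidya(2016)]{xiang} Z.~Xiang and N.~Vaidya. Relaxed Byzantine vector consensus. arXiv:1601.08067, 2016.
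\end{thebibliography}

\appendix
\section{MISSING PROOFS}\label{app}

\subsection{Soundness}

\begin{proof}[Proof of Lemma~\ref{lem:main}(1)]
For TARO-ES, take $S=\cH$ in the definition. For TARO, let $(a,C,R_1,R_2,\rho)$ satisfy (C1)--(C3), and let $x=Ga/N$. By (C2), $a\in[0,1]^n$, and row $j$ of $C$ vanishes whenever $a_j=0$.

Let $B=\{j\notin\cH:a_j>0\}$, so $|B|\le f$. Define $W_{ji}=C_{ji}/a_j$ for $i,j\in B$. By (C2), every row of $W$ has absolute sum at most $1/2$. Hence $(I-W)v=\one$ has a solution $v\in\R^B$ with $\|v\|_\infty\le2$. Extend $v$ by zero, so that $\|v\|_1\le2f$ and $\|v\|\le2\sqrt f$. Set
\begin{equation}\label{eq:b}
b=a-(A-C)v .
\end{equation}
We check that $b/N\in\cQ(\cH)$.
\begin{itemize}
\item For $j\in B$, we have $b_j=a_j\big(1-((I-W)v)_j\big)=0$.
\item For any other $j\notin\cH$, both $a_j$ and row $j$ of $C$ vanish, so $b_j=0$.
\item For $j\in\cH$, we have $b_j=a_j+(Cv)_j$ and $|(Cv)_j|\le2f\max_i|C_{ji}|\le\min\{a_j,1-a_j\}$. So $b_j\in[0,1]$.
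\item By (C1), $\one^\top b=N$.
\end{itemize}
Finally, by (C3),
\[
\Big\|x-\frac{Gb}{N}\Big\|=\frac{\|(R_1+R_2)v\|}{N}
\le\frac{\|R_1\|\,\|v\|+\|v\|_1\max_i\|R_2e_i\|}{N}\le\rho . \qedhere
\]
\end{proof}

\subsection{Existence of a Fixed Witness}

The next lemma shows that any vectors in $\R^c$ can reconstruct one another once a total weight of at most $2cf$ is removed.

\begin{lemma}\label{lem:scale}
For every $P=[p_1,\dots,p_h]\in\R^{c\times h}$ there are $a\in[0,1]^h$ and $C\in\R^{h\times h}$ such that $P(\diag(a)-C)=0$ and, for all $i,j$,
\begin{equation}\label{eq:three}
\sum_{l=1}^h(1-a_l)\le2cf,\qquad
2f|C_{ji}|\le a_j(1-a_j),\qquad
\|Ce_i\|^2\le\frac{2}{27f}.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: a change of basis.}
Let $\psi(r)=0$ for $0\le r\le1$, and $\psi(r)=\log r+1/r-1$ for $r\ge1$. This function is non-negative and continuously differentiable. For $\gamma>0$, consider
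\[
\Phi(M)=\frac1{2f}\sum_{j=1}^h\psi(\|Mp_j\|)+\frac\gamma2\|M\|_F^2-\log|\det M|
\]
on the invertible $c\times c$ matrices. If $\sigma_1,\dots,\sigma_c$ are the singular values of $M$, then $\Phi(M)\ge\sum_l(\gamma\sigma_l^2/2-\log\sigma_l)$. So the sublevel sets of $\Phi$ are compact, and a minimizer $M$ exists. Define
\[
a_j=\frac1{\max\{1,\|Mp_j\|\}},\qquad y_j=a_jMp_j,\qquad \omega_j=\frac{1-a_j}{2f}.
\]
Then $\|y_j\|\le1$, with equality whenever $\omega_j>0$. For $r\ge1$ we have $\psi'(r)/r=r^{-2}(1-1/r)$. The condition $\nabla\Phi(M)=0$ therefore reads
\[
\sum_j\omega_ja_j^2Mp_jp_j^\top+\gamma M-M^{-\top}=0 .
\]
Multiplying on the right by $M^\top$ gives
\begin{equation}\label{eq:iso}
\sum_j\omega_j\,y_jy_j^\top+\gamma MM^\top=I_c .
\end{equation}

\textbf{Step 2: the coefficients.}
Taking traces in \eqref{eq:iso} gives $\sum_j\omega_j\le c$, which is the first bound in \eqref{eq:three}. Set $C_{ji}=\omega_ja_j\langle y_j,y_i\rangle$. The second bound follows from $|\langle y_j,y_i\rangle|\le1$. For the third, use \eqref{eq:iso} and $\max_{0\le t\le1}t^2(1-t)=4/27$:
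\[
\sum_jC_{ji}^2\le\Big(\max_j\omega_ja_j^2\Big)\sum_j\omega_j\langle y_j,y_i\rangle^2\le\frac{2}{27f}\,\|y_i\|^2\le\frac2{27f}.
\]

\textbf{Step 3: reconstruction.}
Apply \eqref{eq:iso} to $y_i$ and multiply on the left by $M^{-1}$. This gives
\[
a_ip_i=\sum_jC_{ji}p_j+\gamma M^\top y_i .
\]
Since $\gamma MM^\top\preceq I_c$, the last term has squared norm at most $\gamma$. The pairs $(a,C)$ with $a\in[0,1]^h$ that satisfy \eqref{eq:three} form a compact set independent of $\gamma$. Any limit point as $\gamma\to0$ has all the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}(2) for TARO]
Take $(a,C)$ from Lemma~\ref{lem:scale}. By admissibility, $\one^\top a\ge h-2cf\ge N$, so $\vartheta=N/\one^\top a$ lies in $(0,1]$. Let $a^\circ=\vartheta a$ and $C^\circ=\vartheta C$, extended by zero to the Byzantine rows and columns. Let $A^\circ=\diag(a^\circ)$ and $q^\circ=a^\circ/N$. Then $q^\circ\in\cQ(\cH)$, and it depends only on $P$, $f$ and $N$.

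The columns of $P$ sum to one, so $P(\diag(a)-C)=0$ implies $\one^\top(A^\circ-C^\circ)=0$. This gives (C1). Constraint (C2) holds because
\[
2f|C^\circ_{ji}|\le\vartheta a_j(1-a_j)\le\min\{\vartheta a_j,\,1-\vartheta a_j\}
\]
for honest $j$, and the other rows vanish. For (C3), pad $\Xi$ with zero columns. The term $\Gamma P$ cancels and the Byzantine uploads have coefficient zero, so
\[
G(A^\circ-C^\circ)=\Xi A^\circ-\Xi C^\circ .
\]
Take $R_1=\Xi A^\circ$ and $R_2=-\Xi C^\circ$. By \eqref{eq:three},
\[
\frac2N\Big(\sqrt f\,\|R_1\|+f\max_i\|R_2e_i\|\Big)
\le\frac{2\big(1+\sqrt{2/27}\big)\sqrt f}{N}\,\|\Xi\|\le\frac{\sqrt{7f}}{N}\,\|\Xi\| . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}(2) for TARO-ES]
We use Helly's theorem: finitely many convex sets in an affine space of dimension $c-1$ have a common point if every $c$ or fewer of them do.

For each $D\subseteq\cH$ with $|D|\le f$, consider the convex set $\{Pq:q\in\cQ(\cH\setminus D)\}$. These sets lie in the hyperplane $\{p\in\R^c:\one^\top p=1\}$. Removing any $c$ such sets $D$ leaves at least $h-cf\ge N$ honest clients. The uniform weights on those clients give a common point of the corresponding $c$ convex sets. So all the sets share a point $\pi$. Taking $D=\emptyset$, fix $q^\circ\in\cQ(\cH)$ with $Pq^\circ=\pi$.

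Now let $|S|\ge n-f$ and take $D=\cH\setminus S$. There is $q\in\cQ(\cH\cap S)$ with $Pq=\pi$. Then $Gq\in K(S)$, and by \eqref{eq:q},
\[
\|Gq^\circ-Gq\|=\|\Xi(q^\circ-q)\|\le2\sqrt{\frac{h-N}{Nh}}\,\|\Xi\|\le\frac{2\sqrt{h-N}}{N}\,\|\Xi\| . \qedhere
\]
\end{proof}

\subsection{Upper Bound for Aggregation}

\begin{proof}[Proof of Theorem~\ref{thm:agg}]
Truncate the singular value decomposition of $G_\cH-\mu\one^\top$ after $k-1$ terms. This gives $G_\cH=Y+\Xi$, where $\|\Xi\|^2=h\lambda_k$ and the columns of $Y$ lie in an affine subspace of dimension at most $k-1$. These columns are affine combinations of $k$ points, so $Y=\Gamma P$ for a $k$-mixing matrix $P$. By Lemma~\ref{lem:main}(2), the smallest radius in $\cZ(G)$ satisfies $\rho^2\le\kappa h\lambda_k/N^2$. Lemma~\ref{lem:main}(1) completes the proof.
\end{proof}

\subsection{Convergence Analysis}\label{app:conv}

Both convergence results follow from one inequality that holds for every run. Fix a $c$-mixing matrix $P$ with $c$ admissible, and decompositions $G^{(t)}_\cH=\Gamma_tP+\Xi_t$. Let $q^\circ$ be the witness of $P$, and let $F^\circ=F_{q^\circ}$. This function is non-negative and $L$-smooth, and $F^\circ\le\frac hNF$. Let $s_t=(\hat\mu_t,\rho_t)$ be the pair selected in round $t$, and define
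\[
\zeta_t=G^{(t)}q^\circ-\nabla F^\circ(w_t),\qquad
\rho^\circ_t=\frac{\sqrt\kappa\,\|\Xi_t\|}{N},\qquad
\Delta_t^2=\|\zeta_t\|^2+(\rho_t^\circ)^2 .
\]
By Lemma~\ref{lem:main}(2), the point $s_t^\circ=(\nabla F^\circ(w_t)+\zeta_t,\ \rho^\circ_t)$ lies in $\cZ(G^{(t)})$. Since $s_t$ is the projection of the origin onto this convex set, $\langle s_t,s_t^\circ\rangle\ge\|s_t\|^2$. By Cauchy--Schwarz,
\[
\langle\hat\mu_t,\nabla F^\circ(w_t)\rangle\ge\|s_t\|^2-\|s_t\|\Delta_t\ge\tfrac34\|s_t\|^2-\Delta_t^2 .
\]
Smoothness then gives
\[
F^\circ(w_{t+1})\le F^\circ(w_t)-\frac1L\langle\hat\mu_t,\nabla F^\circ(w_t)\rangle+\frac{\|\hat\mu_t\|^2}{2L}
\le F^\circ(w_t)-\frac{\|s_t\|^2}{4L}+\frac{\Delta_t^2}{L}.
\]
Summing over $t$, we obtain
\begin{equation}\label{eq:path}
\frac1T\sum_{t=0}^{T-1}\|s_t\|^2\le\frac{4h}{N}\cdot\frac{LF(w_0)}{T}+\frac4T\sum_{t=0}^{T-1}\Delta_t^2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
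With exact gradients, $\zeta_t=0$. By Lemma~\ref{lem:main}(1), $\gap(w_t)\le\|\hat\mu_t\|+\rho_t\le\sqrt2\,\|s_t\|$. Substitute this into \eqref{eq:path}. The iterates do not depend on $P$ or on the $\Gamma_t$, so we may take the infimum over them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
Use the true label matrix $P$ and the decomposition \eqref{eq:lowrank}. Then $q^\circ$ is deterministic and $\zeta_t=\Xi_tq^\circ$. By independence,
\[
\E\|\zeta_t\|^2\le\epsilon^2\|q^\circ\|^2\le\frac{\epsilon^2}{N},\qquad \E\|\Xi_tu\|^2\le\frac{\epsilon^2}{h}.
\]
Since $\kappa\le4(h-N)$, it follows that
\[
\E\Delta_t^2\le\frac{\epsilon^2}{N}+\frac{4h(h-N)}{N^2}\,\nu^2 .
\]
By Lemma~\ref{lem:main}(1), some $q\in\cQ(\cH)$ satisfies $\|\hat\mu_t-\nabla F_q(w_t)-\Xi_tq\|\le\rho_t$. This $q$ may depend on the noise, so we bound $\Xi_tq$ through \eqref{eq:q}:
\[
\gap(w_t)\le\|\hat\mu_t\|+\rho_t+\|\Xi_tu\|+\sqrt{\frac{h-N}{Nh}}\,\|\Xi_t\| .
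\]
Squaring and taking expectations gives
\[
\E\gap(w_t)^2\le4\,\E\|s_t\|^2+\frac{4\epsilon^2}{h}+\frac{4(h-N)}{N}\,\nu^2 .
\]
Average over $t$, apply \eqref{eq:path}, and use $N\le h$.
\end{proof}

\paragraph{Numerical error}
A feasible $\tilde s_t$ with $\|\tilde s_t\|^2\le\|s_t\|^2+\gamma^2$ is within distance $\gamma$ of $s_t$. Hence $\langle\tilde s_t,s_t^\circ\rangle\ge\|\tilde s_t\|^2-\gamma^2-\gamma\|s^\circ_t\|$. So \eqref{eq:path} holds for inexact solutions with $\gamma^2+\gamma\|s_t^\circ\|$ added to $\Delta_t^2$, and Lemma~\ref{lem:main}(1) is unaffected.

\subsection{Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Choose disjoint non-empty groups $B_1,\dots,B_m$ of at most $f$ clients each, and let $n_0$ be the number of remaining clients. For a scale $\sigma>0$, set $\theta_i=\sigma e_j$ for $i\in B_j$, and $\theta_i=0$ for the remaining clients.

For an AGR, client $i$ uploads $\theta_i$. For a training algorithm, client $i$ behaves as an honest client with risk $\frac12\|w-\theta_i\|^2$. In instance $j$, the Byzantine set is $B_j$. The server's view is the same in all $m$ instances, so its output $x$ has the same distribution in all of them. In both settings, the error in instance $j$ is $\E\dist(x,K_j)$, where
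\[
K_j=\Big\{\sum_iq_i\theta_i:\ q\in\cQ([n]\setminus B_j)\Big\}.
\]
If the honest $\theta_i$ take at most $c$ distinct values, the instance is $c$-label skewed, with one point mass per class. Its heterogeneity is at most the diameter $\sqrt2\,\sigma$.

Let $r$ be the largest of the $m$ errors, which we may assume finite. Every $y\in K_j$ has $y_j=0$, so $\E x_j\le r$ for each $j$. The clients at the origin carry weight at most $n_0/N$, so every $y\in K_1$ has $\sum_{l\le m}y_l\ge\sigma(1-n_0/N)$. Therefore
\[
\sigma\Big(1-\frac{n_0}{N}\Big)-\sqrt m\,r\le\E\sum_{l\le m}x_l\le mr,
\]
which gives
\begin{equation}\label{eq:lb}
r\ge\frac{\sigma(N-n_0)}{2mN}.
\end{equation}

\textbf{Part 1.} Partition all clients into $m=\lceil n/f\rceil\le c+1$ groups, so $n_0=0$. The honest clients take $m-1\le c$ values. Apply \eqref{eq:lb} with $\sigma=\delta/\sqrt2$.

\textbf{Part 2.} Take $m=c$ groups of size $f$, so $n_0=n-cf$. The honest clients take $c$ values, counting the origin. Apply \eqref{eq:lb} with $\sigma=\delta/\sqrt2$.

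\textbf{Part 3.} Take $m=4k+2$ groups of size $f$. Then $n_0=2N-n\ge0$ and $N-n_0=mf/2$, so \eqref{eq:lb} gives $r\ge\sigma f/(4N)$. The honest covariance is dominated by $\frac1h\sum_{i\in\cH}\theta_i\theta_i^\top$, which has rank $4k+1$ and norm $f\sigma^2/h$. Choose $\sigma^2=h\Lambda/f$.

\textbf{Part 4.} Take $c$ groups of size $f$. Now place $B_j$ at $\sigma(e_j+e_{c+1})$ with $\sigma=\delta/\sqrt2$, and the remaining clients at the origin. The diameter is $\delta$. In instance $j$, the honest affine hull is the span of $\{e_l+e_{c+1}:l\le c,\ l\ne j\}$. The vectors $e_l+e_{c+1}$ are linearly independent, so these $c$ spans meet only at the origin. The AGR must therefore output $0$ almost surely. Coordinate $c+1$ of $\mu$ equals $\sigma(c-1)f/h\ge(c-1)\beta\delta/\sqrt2$.
\end{proof}

\subsection{Consequences for Classification}

\begin{proof}[Proof of Corollary~\ref{cor:err}]
Let $q$ attain $\gap(w)$, and let $w^*$ minimize $F$. By strong convexity, $F_q(w)\le F_q(w^*)+\gap(w)^2/(2\alpha)$. The misclassification rate under the weights $q$ is at most $F_q(w)$, and under the weights $q'$ of \eqref{eq:q} it is at most one. Hence
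\[
\err(w)\le\frac NhF_q(w)+\frac{h-N}{h}.
\]
Finally, $\frac NhF_q(w^*)\le F(w^*)$ because the risks are non-negative.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
Let $q\in\cQ(\cH)$ and $\pi=Pq$. By \eqref{eq:q}, $\frac Nh\pi_z\ge\bar p_z-\frac{h-N}{h}>0$ for every $z$. So the input distributions under the priors $\pi$ and $\bar p$ have the same null sets. By Bayes' rule, the posterior under $\pi$ is obtained from the honest posterior by adding $\log(\pi_z/\bar p_z)$ to logit $z$. It belongs to the model because the bias terms are free. Cross-entropy is strictly proper, so every global minimizer of $F_q$ predicts this posterior almost everywhere. For logistic regression $F_q$ is convex, so its stationary points are global minimizers.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Take $a=\frac Nh\one$ and $C=\frac Nh\Pi$ on $\cH$, extended by zero. We have $P(I-\Pi)=0$, and $\one$ lies in the row space of $P$. So (C1) and both new constraints hold. Since $|\Pi_{ji}|\le\tau$, the conditions $2f\tau\le1$ and $N\le h/(1+2f\tau)$ give (C2). Taking $R_1=\frac Nh\Xi(I-\Pi)$ and $R_2=0$ shows that the smallest radius satisfies $\rho\le2\sqrt f\,\|\Xi\|/h$.

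Now apply the proof of Lemma~\ref{lem:main}(1) to the optimal solution. By \eqref{eq:b} and the new constraints, $\tilde Pb=N\bar p$. Thus $q=b/N\in\cQ(\cH)$ has $Pq=\bar p$, and so $Gq=\nabla F(w)+\Xi q$. By \eqref{eq:q},
\[
\|\hat\mu-\nabla F(w)\|\le\frac{2\sqrt f}{h}\,\|\Xi\|+\|\Xi u\|+\sqrt{\frac{h-N}{Nh}}\,\|\Xi\| .
\]
Squaring and taking expectations gives the claim.
\end{proof}

\end{document}
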